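# Contextual Bandits with Composite Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits in which the loss of an action is spread over up to $d$ rounds, and the learner sees only the total amount arriving in each round. Cesa-Bianchi, Gentile and Mansour (2018) showed that without contexts this feedback multiplies the regret by $\sqrt d$, and they left the contextual case open. We show that contexts square this price. With $K$ actions, $T$ rounds and a large class of $N$ policies, the minimax regret is $d\sqrt{KT\ln N}$ up to a factor $\ln(KT)$. Our algorithm does not need to know $d$. From any initial guess $m$, it has regret $\widetilde{\mathcal O}\big((m+d^2/m)\sqrt{KT\ln N}\big)$ with high probability, and this trade-off is also optimal up to logarithmic factors. The algorithm applies the linked regret balancing of Pacchiano, Dann and Gentile (2022) to a hierarchy of block lengths.

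## 1 Introduction

Learning from interaction requires attributing outcomes to the decisions that caused them. This is difficult when decisions have lasting effects and only totals are recorded. An advertiser, for example, may choose an advertisement for each visitor but observe only overall sales.

The two features of this example have been studied separately.

**Contexts** allow the learner to compete with a class of $N$ policies at regret $\mathcal O(\sqrt{KT\ln N})$ (Auer et al., 2002). The dependence on $N$ is logarithmic because an observed loss informs the learner about every policy that recommended the chosen action.

**Composite anonymous feedback** splits each loss over $d$ rounds and reveals only the sum of the pieces arriving in a round. Without contexts and with $d$ known, the minimax regret is of order $\sqrt{dKT}$ (Cesa-Bianchi et al., 2018, 2022). The method is to repeat one action until the observations contain no trace of any other.

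Cesa-Bianchi et al. (2018) ask how their results extend to the contextual case. Their method does not carry over, because a policy changes its action whenever the context changes. Repeating one policy instead gives regret $\sqrt{dNT}$. To our knowledge, no published bound is logarithmic in $N$.

In this paper we determine the contextual rate. The natural guess $\sqrt{dKT\ln N}$ is false, and the correct dependence on $d$ is linear. Overestimating $d$ is therefore expensive, so we treat $d$ as unknown and also determine the cost of adapting to it.

Adapting to $d$ is a model selection problem with an unusual obstacle. A master such as Corral (Agarwal et al., 2017) updates its probabilities using the loss of the base learner it just followed. Here the master cannot identify that loss without knowing $d$. We use the approach of Pacchiano et al. (2022) instead. Their base learners are sampled with fixed probabilities and compared only through an elimination test. The test is valid in adversarial environments because the learners are *linked*: each one has extra actions that follow the learners above it. To apply this idea, we design a schedule under which learners with different block lengths do not bias each other's estimates, and a test that can be computed from anonymous observations.

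**Related work.** Pike-Burke et al. (2018) introduced anonymous feedback in stochastic bandits. Garg and Akash (2019) study a stochastic composite model and also list contexts as an open direction. For adversarial bandits without contexts, Wang et al. (2021) and Wan et al. (2022) obtain regret of order $T^{2/3}$ without knowing $d$. They allow the splitting of losses to react to the learner, in which case Wan et al. show that $T^{2/3}$ is necessary. We work in the original, oblivious model. When delayed losses are observed individually, the cost of delay in contextual bandits is only additive (Levy et al., 2025).

Several of our tools come from earlier work. Regret balancing is due to Abbasi-Yadkori et al. (2020) and Cutkosky et al. (2021). Our loss estimator is a score-function estimator (Williams, 1992), close to the slate estimator of Swaminathan et al. (2017). The variance bonus follows Beygelzimer et al. (2011), and the use of interleaved copies follows Weinberger and Ordentlich (2002). Our lower bound has the form of the trade-offs in Lattimore (2015) and Marinov and Zimmert (2021). It hides information in noise shared by all actions, as do Dekel et al. (2014), and compares mixtures by matching moments, as do Lepski et al. (1999).

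## 2 Problem Setting and Assumptions

The learner knows the horizon $T\ge2$, a set of $K\ge 2$ actions, and a class $\Pi$ of at most $N$ policies mapping contexts to actions. Before play, the environment fixes contexts $x_t$ and loss components $\ell_t^{(s)}(a)\ge0$, for $0\le s<d$, such that
$$\ell_t(a):=\sum_{s=0}^{d-1}\ell_t^{(s)}(a)\le1 .$$
We say that such an environment has *span* $d$. Span $1$ is the usual contextual bandit problem. In round $t$:

1. The learner observes $x_t$.
2. The learner plays an action $A_t$.
3. The learner observes $Y_t=\sum_{s=0}^{d-1}\ell_{t-s}^{(s)}(A_{t-s})$, where terms with $t-s<1$ are zero.

The regret is
$$\operatorname{Reg}=\sum_{t=1}^T\ell_t(A_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t)).$$
Counting only the components that arrive by round $T$ would change it by at most $d$.

For a given algorithm and class, $\mathcal R(d)$ denotes the supremum of $\mathbb E[\operatorname{Reg}]$ over environments of span $d$. It is nonnegative and nondecreasing in $d$. For a failure probability $\delta\in(0,1)$, we write $\iota=\ln(50NT^3/\delta)$. The notation $\mathcal O$ hides absolute constants, and $\widetilde{\mathcal O}$ also hides powers of $\ln(KT/\delta)$.

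## 3 Adapting to the Span Using Regret Balancing

The algorithm runs in epochs, each with a guess $m$ for the span. Set $R=m\sqrt{KT\iota}$, and let $J$ be the largest integer with $4^JR\le T/2$. If $J<0$, our bound is trivial and the algorithm plays arbitrarily. Otherwise there is a base learner at each *level* $j=0,\dots,J$, with parameters
$$D_j=2^jm,\qquad \rho_j=4^{-j},\qquad B_j=4^jR,\qquad \gamma_j=\frac{B_j}{T},\qquad \eta_j=\frac{\iota}{6B_j}.$$
Level $j$ divides the epoch into blocks $b=1,2,\dots$ of $D_j$ rounds. We write $t\in b$ when round $t$ lies in block $b$, and we omit the level when it is clear.

**Sharing the Rounds.** Each level draws independent coins $\xi_0,\xi_1,\dots\sim\operatorname{Bernoulli}(\rho)$. It *claims* block $b$ if
$$\chi_b:=\max\{\xi_{b-1},\xi_b\}=1 .$$
Thus one successful coin claims two consecutive blocks, and level $0$ claims every block. A round is *owned* by the highest level that claims it. Let $u_b=1$ if no higher level claims the rounds of block $b$, and $u_b=0$ otherwise.

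Every level makes a proposal $A_t^j$ in every round, and the owner's proposal is played. The probabilities $\rho_j$ are chosen so that every level with $D_j\ge d$ has regret $\mathcal O(R)$ on the rounds it owns.

**Linking the Levels.** Level $j$ learns over the options $\mathcal E_j=\Pi\cup\{j+1,\dots,J\}$. A policy $\pi$ recommends $a_t(\pi)=\pi(x_t)$, and a link $i$ recommends $a_t(i)=A_t^i$. In block $b$ the level holds a distribution $p_b$ over its options. In each round $t\in b$ it draws its proposal afresh from
$$q_t(a)=(1-\gamma)\sum_{e\in\mathcal E_j}p_b(e)\mathbf 1\{a_t(e)=a\}+\frac\gamma K. \tag{1}$$

**Learning from Anonymous Totals.** Let $W_b$ be the sum of the observations $Y_t$ over blocks $b$ and $b+1$, capped at $3D$. Define
$$\widehat L_b(e)=\frac{\xi_bW_b}{\rho}\sum_{t\in b}\left(\frac{\mathbf 1\{A_t^j=a_t(e)\}}{q_t(a_t(e))}-1\right),\qquad V_b(e)=\frac{9D^2}{\rho}\sum_{t\in b}\frac1{q_t(a_t(e))}.$$
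With $z_b=u_b(\widehat L_b-\eta V_b)$, the level uses
$$p_b(e)\propto\exp\Big(-\eta\sum_{c<b,\ c\equiv b\ (\mathrm{mod}\ 3)}z_c(e)\Big). \tag{2}$$

If $D\ge d$, then $W_b$ is the loss of block $b$ plus an offset from the two neighboring blocks. The offset cancels in expectation provided that it does not react to the actions in block $b$. A faster learner playing block $b+1$ would react to them, which is why each coin claims a second block. The three interleaved copies in (2) prevent the same reaction by level $j$ and the levels above it.

**Testing the Guess.** For $j\ge1$, let
$$G_b=u_b\sum_{t\in b}\big(\ell_t(A_t)-\ell_t(A_t^j)\big).$$
This is the excess loss of the lower levels over the proposals of level $j$. We estimate it by
$$\widehat G_b=u_b(1-\xi_{b-1})\,w_bW_b,\qquad w_b=\frac{(1-\xi_b)\xi_{b+1}-(1-\rho)\xi_b}{\rho}. \tag{3}$$
The weight $w_b$ is nonzero only when level $j$ claims block $b+1$, so the offset cancels here too. We double $m$ when the estimated excess becomes large.

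This is where the links are needed. Level $j$ may perform much better than every fixed policy. Without links, it could then trigger the test even when $m\ge d$, and the guess could grow far beyond $d$. With links, the lower levels have small regret against level $j$ itself.

> **Algorithm 1** (input: guess $m\in\mathbb N$, failure probability $\delta$)
>
> Initialize levels $0,\dots,J$. In each round $t$:
>
> 1. Observe $x_t$. For $j=J,\dots,0$, draw $A_t^j$ according to (1) and (2).
> 2. Play the proposal of the level that owns the round, and observe $Y_t$.
> 3. For each level whose block $n+1$ has just ended, with $n\ge1$, compute $z_n$ and, if $j\ge1$, $\widehat G_n$.
> 4. If $\sum_{b\le n}\widehat G_b>85B_j$ for one of these levels $j\ge1$, start a new epoch with guess $2m$ and fresh randomness.

Appendix C proves the following guarantee.

**Theorem 1.** *For every initial guess $m$ and every environment of span $d$, with probability at least $1-\delta$ Algorithm 1 satisfies*
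$$\operatorname{Reg}=\mathcal O\left(\Big((m+d)\ln T+\frac{d^2}{m}\Big)\sqrt{KT\iota}\right).$$
*If $d$ is known, running level $0$ alone with $m=d$ gives $\operatorname{Reg}=\mathcal O(d\sqrt{KT\iota})$ with the same probability.*

Since $2d\le m+d^2/m$, the first bound is $\widetilde{\mathcal O}\big((m+d^2/m)\sqrt{KT\ln N}\big)$. The running time is $\mathcal O((N+K+\ln T)\ln T)$ per round.

## 4 Optimality of the Regret Guarantee

A single inequality shows that both parts of Theorem 1 are tight.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For $K\ge3$ and $N>(KT)^2$, there is a class of at most $N$ policies on which every algorithm satisfies, for all $d\ge2$,*
$$\mathcal R(d)\ge c\min\left\{\frac T{\ln N},\ \frac{d^2KT\ln N}{\mathcal R(1)\ln^2(KT)}\right\}.$$

In particular, consider an algorithm with $\mathcal R(1)\le m\sqrt{KT\ln N}$. At span $d$ it must pay $(d^2/m)\sqrt{KT\ln N}$, up to a factor $\mathcal O(\ln^2(KT))$, until its regret reaches order $T/\ln N$.

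Substituting $\mathcal R(1)\le\mathcal R(d)$ in Theorem 2 and taking $\delta=1/T$ in Theorem 1 gives the minimax rate.

**Corollary 3.** *Let $K\ge3$, $d\ge2$, $N>(KT)^2$ and $T\ge d^2K\ln^3N$. For known span $d$, the minimax expected regret on the worst class of $N$ policies is*
$$\Omega\left(\frac{d\sqrt{KT\ln N}}{\ln(KT)}\right)\quad\text{and}\quad\mathcal O\big(d\sqrt{KT\ln N}\big).$$

The proof of Theorem 2, in Appendix A, plants a policy whose advantage is paid one block later and is masked by noise. A learner that does not know this policy agrees with it only by chance. The signal in a block then grows like $\sqrt d$, whereas repeating the right arm in a problem without contexts gives a signal of order $d$. This accounts for the larger power of $d$. The factor $\ln N$ arises because a large class can match many moments of a completely random policy.

## 5 Conclusions

We have determined the cost of composite anonymous feedback in adversarial contextual bandits with large policy classes, both when the span is known and when it is not. Linked regret balancing suits this problem because its schedule requires no attribution of individual losses.

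Our upper and lower bounds differ by powers of $\ln(KT)$. The lower bound does not cover $K=2$, classes with $N\le(KT)^2$, or regret above order $T/\ln N$. It also remains open whether an oracle-efficient algorithm can attain these rates.

## A Lower Bound for Contextual Anonymous Feedback

This appendix proves Theorem 2. Its notation is independent of Section 3.

### A.1 Construction

**Policies.** Label the actions $0,\dots,K-1$. Let $M$ be the largest power of two not exceeding $K-1$, so that $M\ge\max\{2,K/2\}$. Take a field $\mathbb F$ of characteristic two with $\max\{T,M\}\le|\mathbb F|\le KT$, and a map $\phi:\mathbb F\to\{1,\dots,M\}$ with fibers of equal size. The contexts $x_1,\dots,x_T$ are distinct elements of $\mathbb F$.

Let $k=\lfloor\ln(N-1)/\ln(KT)\rfloor\ge2$. The class consists of the constant policy $0$ and the policies $\phi\circ f$, where $f$ is a polynomial of degree less than $k$. It has at most $N$ members. Below, $\pi=\phi\circ f$ for a uniformly random $f$. By interpolation, the values $\pi(x_t)$ are uniform and $k$-wise independent (Joffe, 1974).

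**Parameters.** Fix an algorithm and $d\ge2$. Set
$$h=\lfloor d/2\rfloor,\qquad r=\max\{1,\lfloor k/4\rfloor\},\qquad \Gamma=\sqrt{2\ln(1000T)},$$
$$\Delta=\min\left\{\frac1{32r\Gamma^2},\ \frac{rh^2M}{10^5\,\Gamma^2\,\mathcal R(1)}\right\},\qquad \mu=16\Gamma\Delta\le\frac1{2r\Gamma}.$$
We will show that $\mathcal R(d)\ge\Delta T/20$. This implies the theorem, since $h\ge d/3$, $r=\Theta(\ln N/\ln(KT))$ and $\Gamma^2=\mathcal O(\ln(KT))$. Because $\mathcal R(d)\ge\mathcal R(1)$, we may assume that $\mathcal R(1)\le\Delta T/16$.

**Environments.** Divide time into blocks of $h$ rounds, and draw an independent standard Gaussian $g_b$ for each block.

In the *null environment*, the loss in round $t\in b$ is paid immediately and equals
$$\frac12+\frac{g_b}{4\Gamma}+\Delta\mathbf 1\{a\ne0\}.$$

To define the *environment planted at $\pi$*, let $\varepsilon_t(a)=\mathbf 1\{a=\pi(x_t)\}-1/M$ for $1\le a\le M$, and $\varepsilon_t(a)=0$ otherwise. Start from the null losses and lower them by $4\Delta$ in every block except the first. Then give action $a$ in round $t$ an additional loss $4\Delta(1-\varepsilon_t(a))$, spread evenly over the $h$ rounds of the next block. All lags are at most $2h-1<d$.

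Call the noise *valid* if $\max_b|g_b|\le\Gamma$. This fails with probability at most $2Te^{-\Gamma^2/2}=1/500$. Since $\Delta\le1/32$, valid noise gives nonnegative components and total losses at most $1$. We extend the algorithm arbitrarily to all real observations, so that it is also defined for invalid noise.

Let $n=|\{t:A_t\ne0\}|$. In the null environment, $\operatorname{Reg}=\Delta n$. In the planted environment, $\pi(x_t)$ is the best action in every round and beats action $0$ by $3\Delta-4\Delta/M\ge\Delta$. Writing $\mathbb P_0$ and $\mathbb E_0$ for the null law, we therefore have
$$\mathbb E_0[n\mathbf 1\{\text{valid}\}]\le\frac{\mathcal R(1)}\Delta,\qquad\text{and}\qquad\operatorname{Reg}\ge\Delta(T-n)\ \text{ in every planted environment.} \tag{4}$$

### A.2 The Likelihood Ratio

In either environment, the observation in round $t\in b$ is $\frac12+\frac{y_b}{4\Gamma}+\Delta\mathbf 1\{A_t\ne0\}$. Under the null, $y_b=g_b$. Under planting, $y_b=g_b+s_b$, where
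$$s_1=0,\qquad s_b=-\frac\mu h\sum_{t\in b-1}\varepsilon_t(A_t).$$
A *transcript* consists of the algorithm's internal randomness and the sequence $(y_b)$. The shift $s_b$ depends only on $\pi$ and on the actions before block $b$. Hence the likelihood ratio of a transcript, planted against null, is
$$e^{X-Q/2},\qquad X=\sum_bs_by_b,\qquad Q=\sum_bs_b^2 .$$

Let $\mathbb E_\pi$ average over $\pi$ with the transcript held fixed. Put $\sigma_b^2=\mathbb E_\pi s_b^2$, and note that $|s_b|\le\mu$. Pairwise independence gives
$$\mathbb E_\pi X=0,\qquad I:=\mathbb E_\pi Q=\sum_b\sigma_b^2\le\frac{\mu^2n}{h^2M},\qquad v:=\mathbb E_\pi X^2=\sum_b\sigma_b^2y_b^2 .$$
Let $\mathcal T$ be the set of transcripts satisfying
$$\max_b|y_b|\le\Gamma,\qquad n\le T/2,\qquad I\le r/20,\qquad |v-I|\le1 .$$

**Lemma 4.** $\mathbb P_0(\mathcal T)\ge3/4$.

*Proof.* By (4) and Markov's inequality, $\mathbb P_0(\text{valid},\,n>T/2)\le1/8$. Also,
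$$\mathbb E_0[I\mathbf 1\{\text{valid}\}]\le\frac{256\,\Gamma^2\Delta\,\mathcal R(1)}{h^2M}\le\frac r{300},$$
so $\mathbb P_0(\text{valid},\,I>r/20)\le1/15$.

The variables $\sigma_b^2$ are predictable, so the terms of $v-I=\sum_b\sigma_b^2(y_b^2-1)$ are martingale differences under $\mathbb P_0$. Keep only the terms with $\sum_{c\le b}\sigma_c^2\le r/20$. Their sum has variance at most $2\mu^2r/20\le1/100$, and it equals $v-I$ when $I\le r/20$. Chebyshev's inequality gives $\mathbb P_0(I\le r/20,\,|v-I|>1)\le1/100$.

Together with the probability of invalid noise, these bounds sum to less than $1/4$. ∎

**Lemma 5.** *Every transcript in $\mathcal T$ satisfies $\mathbb E_\pi e^{X-Q/2}\ge1/6$.*

*Proof.* If $r<20$, Jensen's inequality gives the lower bound $e^{-I/2}\ge e^{-1/2}$. Assume now that $r\ge20$. Then $4r\le k$ and $v\le r/10$.

Let $\mathbb E'$ denote expectation when the values $\pi(x_t)$ are fully independent and uniform. The expectations $\mathbb E_\pi$ and $\mathbb E'$ agree on polynomials in $X$ of degree at most $4r$, and on polynomials in $Q$ of degree at most $2r$.

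*Moments of $X$.* Under $\mathbb E'$, $X$ is a sum of independent centered terms, one per round. Each is bounded in absolute value by $\mu\Gamma\le\alpha:=1/(2r)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E'e^{\lambda|X|}\le2e^{\lambda^2v}\qquad(0\le\lambda\le3). \tag{5}$$
Since $e^x\ge1+x+x^2/2+x^3/6$, a term of variance $v_t\le\alpha^2$ has exponential moment at least
$$1+\tfrac12v_t(1-\alpha/3)\ge e^{v_t(1-\alpha)/2}.$$
Multiplying over the rounds gives $\mathbb E'e^X\ge e^{v/2-1/40}$.

*Tail of $Q$.* Under $\mathbb E'$, $Q$ is a sum of independent terms in $[0,\mu^2]$. Since $2r\mu^2\le1$,
$$\mathbb E'e^{\pm2r(Q-I)}\le e^{4r^2\mu^2I}\le e^{r/20}.$$
Using $|x|\le e^{|x|-1}$, we obtain
$$\mathbb P_\pi(Q>I+1)\le\mathbb E_\pi(Q-I)^{2r}=\mathbb E'(Q-I)^{2r}\le2e^{-1.95r}. \tag{6}$$

*Passing to limited independence.* Let $P$ be the Taylor polynomial of $e^x$ at zero of degree $2r-1$. For all real $x$, we have $|P(x)|\le e^{|x|}$ and
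$$0\le e^x-P(x)\le e^{|x|}\frac{|x|^{2r}}{(2r)!}\le4^{-r}e^{3|x|}.$$
By (5), it follows that
$$\mathbb E_\pi P(X)\ge e^{v/2-1/40}-2e^{-0.48r},\qquad \mathbb E_\pi P(X)^2\le2e^{0.4r}.$$
We now use $e^X\ge P(X)$, the Cauchy–Schwarz inequality and (6):
$$\mathbb E_\pi\big[e^X\mathbf 1\{Q\le I+1\}\big]\ge e^{v/2-1/40}-2e^{-0.48r}-2e^{-0.77r}\ge\tfrac12e^{v/2}.$$
Therefore $\mathbb E_\pi e^{X-Q/2}\ge\frac12e^{(v-I-1)/2}\ge1/(2e)\ge1/6$. ∎

*Proof of Theorem 2.* Plant a random $\pi$. By Lemmas 4 and 5, the transcript lies in $\mathcal T$ with probability at least $1/8$. Hence, with probability at least $1/8-1/500$, the noise is valid and $n\le T/2$.

Each choice of $\pi$ and of valid noise defines an oblivious environment of span $d$. By (4), the regret there is nonnegative, and it is at least $\Delta T/2$ when $n\le T/2$. Averaging gives
$$\mathcal R(d)\ge\Big(\frac18-\frac1{500}\Big)\frac{\Delta T}2\ge\frac{\Delta T}{20}.\qquad∎$$

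## B Guarantees for a Single Level

Fix an epoch and condition on the history before it. For the analysis, let the epoch continue with the test disabled, using zero losses and arbitrary contexts after round $T$. The actual epoch is a prefix of this run.

Throughout this appendix, fix a level $j$ with $D=D_j\ge d$. We consider only blocks $b\le\lceil T/D\rceil\le2T/D$. The parameter choices and $B\le T/2$ imply
$$B^2=\frac{KT\iota D^2}{\rho},\qquad \frac{KD^2\iota}{\rho}\le B,\qquad D\iota\le\rho B=R,\qquad \frac{3\iota}\eta=18B. \tag{7}$$

### B.1 The Offset

Generate each proposal from its distribution using an independent uniform variable, which we call its *seed*. For $b\ge0$, let $\mathcal F_b$ be generated by:

- all coins and seeds of the levels above $j$, including future ones;
- the coins and seeds of levels at most $j$ that belong to blocks starting before block $b$ of level $j$.

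The coins $\xi_0$ of levels at most $j$ enter at $\mathcal F_1$. The algorithm never looks ahead, so everything that happens before block $b$ is $\mathcal F_b$-measurable. Every $u_b$ is $\mathcal F_0$-measurable. Write $\mathbb E_b=\mathbb E[\,\cdot\mid\mathcal F_b]$.

**Lemma 6.**

1. *The distribution $p_b$, and $a_t(e)$ and $q_t$ for $t\in b$, are $\mathcal F_{b-1}$-measurable.*
2. *There is a variable $O_b\in[0,2D]$, determined by $\mathcal F_b$ and the level-$j$ seeds of block $b+1$, such that*
$$W_b=O_b+\sum_{t\in b}\ell_t(A_t)\qquad\text{whenever }\chi_{b+1}=1 .$$

*Proof.* By (2), the distribution of any level for its block $c$ is determined by the rounds before its block $c-1$. Suppose that block $c$ of a level $i\ge j$ contains block $b$ of level $j$. Then block $c-1$ of level $i$ starts no later than block $b-1$ of level $j$, so this distribution is $\mathcal F_{b-1}$-measurable. The seeds above level $j$ are $\mathcal F_0$-measurable and the contexts are fixed. By downward induction from $J$, all proposals of higher levels in block $b$ are $\mathcal F_{b-1}$-measurable. This proves the first claim.

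Since $D\ge d$, the observations in blocks $b$ and $b+1$ consist of the entire loss of block $b$ and parts of the losses of the preceding and following $D$ rounds. Their sum is at most $3D$, so the cap is inactive. The contribution of the preceding rounds is $\mathcal F_b$-measurable.

Consider the actions that would be played in block $b+1$ if level $j$ claimed it. They are proposals of level $j$ or of a higher level. By the first claim, they are determined by $\mathcal F_b$ and the level-$j$ seeds of block $b+1$. Define $O_b$ as the contribution of these actions plus that of the preceding rounds. ∎

### B.2 Regret Against Policies and Links

For $e\in\mathcal E_j$, define
$$r_b(e)=u_b\sum_{t\in b}\big(\ell_t(A_t^j)-\ell_t(a_t(e))\big).$$
Then $\sum_b\chi_br_b(e)$ is the regret against $e$ on the rounds that level $j$ owns. The next lemma plays the role of h-stability and extendability in Pacchiano et al. (2022).

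**Lemma 7.** *With probability at least $1-12|\mathcal E_j|e^{-\iota}$, for all $n\le\lceil T/D\rceil$ and all $e\in\mathcal E_j$,*
$$\sum_{b\le n}r_b(e)\le123B,\qquad\sum_{b\le n}\chi_br_b(e)\le215R .$$

*Proof.* All sums over $b$ run up to $n$. Let
$$\nu_b(e)=u_b\sum_{t\in b}\big(\langle q_t,\ell_t\rangle-\ell_t(a_t(e))\big).$$

*Moments.* Given $\mathcal F_b$, the proposals $A_t^j$ for $t\in b$, the coin $\xi_b$ and the offset $O_b$ are mutually independent. When $u_b=\xi_b=1$, Lemma 6 gives $W_b=O_b+\sum_{t\in b}\ell_t(A_t^j)$.

The term of round $t$ in the sum defining $\widehat L_b(e)$ has conditional mean zero and variance at most $1/q_t(a_t(e))$. Its product with $\ell_t(A_t^j)$ has mean $\ell_t(a_t(e))-\langle q_t,\ell_t\rangle$. Its products with $O_b$ and with the losses of other rounds have mean zero. Together with $W_b\le3D$, this gives
$$\mathbb E_b[u_b\widehat L_b(e)]=-\nu_b(e),\qquad\mathbb E_b[\widehat L_b(e)^2]\le V_b(e). \tag{8}$$

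Since $q_t\ge\gamma/K$, (7) implies
$$\eta|\widehat L_b(e)|\le\frac{3\eta KD^2}{\rho\gamma}=\frac12,\qquad\eta^2V_b(e)\le\frac{3\eta D}2\le\frac12. \tag{9}$$
Since $\gamma\le1/2$, (1) gives $\langle p_b,V_b\rangle\le18KD^3/\rho$, and hence
$$\eta\sum_b\langle p_b,V_b\rangle\le6B. \tag{10}$$

*Exponential weights.* By (9), $|\eta z_b(e)|\le1$ and $z_b(e)^2\le u_b(2\widehat L_b(e)^2+V_b(e))$. Put
$$Z_b=u_b\langle p_b,-\widehat L_b+2\eta\widehat L_b^2\rangle,$$
where squares are taken coordinatewise. Apply Lemma 12 to each of the three residue classes. Since $\ln|\mathcal E_j|\le\iota$, we get
$$-\sum_bz_b(e)\le18B+\sum_b\big(Z_b+2\eta\langle p_b,V_b\rangle\big)\le30B+\sum_bZ_b. \tag{11}$$

*Concentration.* Lemma 11, applied to $u_b\widehat L_b(e)$ with $\lambda=\eta$, together with (8), gives
$$\sum_bz_b(e)\le-\sum_b\nu_b(e)+18B. \tag{12}$$
By (9) and Jensen's inequality, $|\eta Z_b|\le1$ and $Z_b^2\le4\langle p_b,\widehat L_b^2\rangle$. By (1), $\langle p_b,\nu_b\rangle\le\gamma D$. A second application of Lemma 11, with (8) and (10), yields
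$$\sum_bZ_b\le\sum_b\big(\gamma D+6\eta\langle p_b,V_b\rangle\big)+18B\le56B .$$
Combining this with (11) and (12), we obtain
$$\sum_b\nu_b(e)\le104B. \tag{13}$$

*Realized regret.* We have $\mathbb E_br_b(e)=\nu_b(e)$ and $|r_b(e)|\le D$. Lemma 11 with $\lambda=\eta$ gives
$$\sum_br_b(e)\le104B+2\eta TD+18B\le123B .$$

By Lemma 6, $r_b(e)$ is determined by $\mathcal F_{b-1}$ and the level-$j$ seeds of block $b$. It is therefore independent of $(\xi_{b-1},\xi_b)$ given $\mathcal F_{b-1}$. With $\kappa=1-(1-\rho)^2\le2\rho$,
$$\mathbb E_{b-1}[\chi_br_b(e)]=\kappa\nu_b(e),\qquad\mathbb E_{b-1}[\chi_br_b(e)^2]\le2\rho D^2 .$$
Apply Lemma 11 with the filtration $(\mathcal F_{b-1})_b$ and $\lambda=\iota/R$, which is allowed by (7). Using (13) and $R^2=\rho D^2KT\iota$,
$$\sum_b\chi_br_b(e)\le208R+\frac{4\iota T\rho D}R+3R\le215R .$$

We applied Lemma 11 at most $3|\mathcal E_j|+1$ times, which gives the stated probability. ∎

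### B.3 Accuracy of the Test

**Lemma 8.** *If $j\ge1$, then with probability at least $1-6e^{-\iota}$, for all $n\le\lceil T/D\rceil$,*
$$\Big|\sum_{b\le n}(\widehat G_b-G_b)\Big|\le31B .$$

*Proof.* If $u_b=0$ or $\xi_{b-1}=1$, then $\widehat G_b=G_b=0$. Consider the complementary event, which is $\mathcal F_b$-measurable. Write $L=\sum_{t\in b}\ell_t(A_t)$ and $L'=\sum_{t\in b}\ell_t(A_t^j)$.

Since $w_b\ne0$ implies $\chi_{b+1}=1$, Lemma 6 gives $\widehat G_b=w_b(O_b+L)$. Given $\mathcal F_b$:

- $w_b$ has mean zero and is independent of $O_b$;
- $\xi_{b+1}$ is independent of $(\xi_b,L)$;
- $\xi_b$ is independent of $L'$, and $L=L'$ when $\xi_b=1$.

It follows that
$$\mathbb E_b\widehat G_b=\mathbb E_b[(1-\xi_b)L]-(1-\rho)\mathbb E_bL'=\mathbb E_b[(1-\xi_b)(L-L')]=\mathbb E_bG_b .$$

Moreover, $|w_b|\le1/\rho$ and $\mathbb E_bw_b^2\le2/\rho$. Hence $\eta|\widehat G_b-G_b|\le4\eta D/\rho\le1$ and $\mathbb E_b(\widehat G_b-G_b)^2\le38D^2/\rho$. Applying Lemma 11 to both signs with $\lambda=\eta$ bounds the deviation by $76\eta TD/\rho+18B\le31B$. ∎

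## C Regret Balancing over Block Lengths

Call an epoch *good* if the conclusions of Lemmas 7 and 8 hold at all its levels with $D_j\ge d$. There are at most $T$ epochs, at most $T$ levels per epoch, and at most $2NT$ options per level. All epochs are therefore good with probability at least $1-30NT^3e^{-\iota}\ge1-\delta$.

Theorem 1 follows from two facts about good epochs.

**Lemma 9.** *In a good epoch with guess $m\ge d$, the test never triggers.*

**Lemma 10.** *In a good epoch with guess $m$, the regret against every $\pi\in\Pi$ is*
$$\mathcal O\big((m\ln T+d^2/m)\sqrt{KT\iota}\big).$$

*Proof of Theorem 1.* If the initial $J$ is negative, then $T<2R$ and the claim is trivial. Otherwise every epoch has $J\ge0$, because a restart requires $J\ge1$ and only doubles $R$.

Suppose that all epochs are good. The guesses are $m,2m,4m,\dots$, and by Lemma 9 the last one is at most $\max\{m,2d\}$. The guesses thus sum to at most $2\max\{m,2d\}$, and their reciprocals sum to at most $2/m$. Summing Lemma 10 over the epochs proves the first claim.

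When level $0$ runs alone with $m=d$, Appendix B applies with $u_b=1$ and no links. The second claim is then Lemma 7. ∎

### C.1 Proof of Lemma 9

Every level has $D_j\ge d$. Fix $j\ge1$, and consider its first $n$ blocks, lying within the horizon. Only rounds owned by levels below $j$ contribute to $\sum_{b\le n}G_b$. Grouping these rounds by owner, and using superscripts for levels, gives
$$\sum_{b\le n}G_b^j=\sum_{i<j}\ \sum_{c\le2^{j-i}n}\chi_c^i\,r_c^i(j).$$
The inner sum is the regret of level $i$, on its own rounds, against its link to level $j$. By Lemma 7 it is at most $215R$. Since $j\le4^{j-1}$, the total is at most $54B_j$. Lemma 8 then gives $\sum_{b\le n}\widehat G_b^j\le85B_j$. ∎

### C.2 Proof of Lemma 10

Let $j\ge0$ be the smallest integer with $2^jm\ge d$. Then
$$4^jR\le\max\{m,\,4d^2/m\}\sqrt{KT\iota}. \tag{14}$$
If $j>J$, then $T<2\cdot4^jR$ and the claim follows. Assume that $j\le J$, and split the rounds of the epoch into two sets.

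*Rounds owned by a level $i>j$.* Each such level has $D_i\ge d$. By Lemma 7, its complete blocks contribute at most $215R$ to the regret against $\pi$. An incomplete final block contributes at most $D_i\le R$. These rounds thus contribute at most $216JR$ in total.

*All other rounds.* These lie in the level-$j$ blocks with $u_b=1$. The regret against $\pi$ in a complete such block is $G_b+r_b(\pi)$, where $G_b=0$ if $j=0$.

Suppose that the last round of the epoch lies in block $n$ of level $j$. If $j\ge1$ and $n\ge3$, the test on the first $n-2$ blocks was evaluated at the end of block $n-1$ and did not trigger. By Lemma 8,
$$\sum_{b\le n-2}G_b\le85B_j+31B_j .$$
This bound holds trivially if $j=0$ or $n\le2$. Lemma 7 gives $\sum_{b\le n-2}r_b(\pi)\le123B_j$, and the last two blocks contribute at most $2D_j\le2B_j$.

The regret of the epoch is therefore at most $216JR+241B_j$. The lemma follows from (14) and $J\le\log_4T$. ∎

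## D Additional Technical Lemmas

Both lemmas are standard. The first is a form of Freedman's inequality.

**Lemma 11.** *Let $(\mathcal G_b)$ be a filtration and let $\lambda>0$. Suppose that $Z_b$ is $\mathcal G_{b+3}$-measurable and $|\lambda Z_b|\le1$. With probability at least $1-3e^{-\iota}$, for all $n$,*
$$\sum_{b\le n}Z_b\le\sum_{b\le n}\big(\mathbb E[Z_b\mid\mathcal G_b]+\lambda\mathbb E[Z_b^2\mid\mathcal G_b]\big)+\frac{3\iota}\lambda .$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the variable
$$\exp\big(\lambda Z_b-\lambda\mathbb E[Z_b\mid\mathcal G_b]-\lambda^2\mathbb E[Z_b^2\mid\mathcal G_b]\big)$$
has mean at most $1$ given $\mathcal G_b$. Along each residue class modulo $3$, the running product of these variables is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Take logarithms and add the three bounds. ∎

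**Lemma 12.** *Let $p_b(e)\propto\exp(-\eta\sum_{c<b}z_c(e))$ on a finite set $\mathcal E$, where $|\eta z_b(e)|\le1$. For all $n$ and $e$,*
$$\sum_{b\le n}\big(\langle p_b,z_b\rangle-z_b(e)\big)\le\frac{\ln|\mathcal E|}\eta+\eta\sum_{b\le n}\langle p_b,z_b^2\rangle .$$

*Proof.* Let $\Phi_b=\sum_{e'}\exp(-\eta\sum_{c<b}z_c(e'))$. The same bound on the exponential gives
$$\ln(\Phi_{b+1}/\Phi_b)\le-\eta\langle p_b,z_b\rangle+\eta^2\langle p_b,z_b^2\rangle .$$
Sum over $b$, and use $\Phi_1=|\mathcal E|$ and $\Phi_{n+1}\ge\exp(-\eta\sum_{b\le n}z_b(e))$. ∎
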